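# An Iterated-Logarithm Law for Best Response Sequences in Resource Allocation Games with Matroid Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konda, Chandan, Grimsman and Marden showed that the utility rule with the best equilibrium guarantee in set covering games guarantees no constant fraction of the optimum after one round of best responses. We determine how much of this loss further rounds repair. Let $n$ agents each choose one resource, in round-robin order from the empty allocation. For every fixed $k$, the worst ratio of optimal to achieved welfare after $k$ rounds is $\frac{1}{e-1}\ln^{(k)}n+O_k(1)$, where $\ln^{(k)}$ is the $k$-fold iterated logarithm. A constant guarantee on the average welfare appears at $(1+o(1))\log^*n$ rounds. With other constants, the guarantees extend to matroid action sets, concave welfare rules, and non-increasing utility rules that lie, up to constant factors, between marginal contributions and equal shares. If agents may instead choose from arbitrary lists of pairs, and ties are broken adversarially, the ratio remains $\Theta(\log n)$ for $n^{1/3}$ rounds.

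**Index Terms:** Game theory, utility design, best response, resource allocation, matroids.

## I. Introduction

A designer can coordinate a multi-agent system by assigning local utilities and letting the agents best respond in turn. Such a design is usually judged by its equilibria. For set covering games, the best equilibrium guarantee is $1-1/e$, attained by Gairing's rule [4].

Konda, Chandan, Grimsman and Marden [1] found that this choice has a severe transient cost. In a game where each agent picks a single resource, the first round loses a factor logarithmic in the number of agents. They also computed the exact trade-off between one-round and asymptotic efficiency. Their results do not say how long the collapse lasts.

We show that, when each agent picks one resource, every additional round takes a logarithm of the worst-case loss. Table I summarizes this law.

| Action sets | $k=1$ | $k=2$ | any fixed $k$ |
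|---|---|---|---|
| Singletons or matroids | $\frac{\ln n}{e-1}$ | $\frac{\ln\ln n}{e-1}$ | $\frac{\ln^{(k)}n}{e-1}$ |
| At most two resources per action | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

*Table I. Worst ratio of optimal to achieved welfare after $k$ rounds in set covering games under Gairing's rule. The first row is exact up to an additive $O_k(1)$.*

Our results concern round-robin play from the empty allocation.

- Theorem 1 proves the law. Its lower bound is a game on a binary tree and holds however ties are broken. Its upper bound covers matroid action sets, concave welfare rules, and all utility rules that are *valid* in the sense of Definition 1.
- Theorem 2 shows, in the same setting, that $(1+\varepsilon)\log^*n$ rounds give constant average efficiency. The tree shows that $\log^*n-\omega(1)$ rounds do not.
- Theorem 3 determines the $k$-round counterpart of the trade-off curve of [1] near its endpoint $1-1/e$, for singleton covering games.
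- Theorem 4 shows that the law fails for general action sets, even when every action has at most two resources.

The closest work is [1] and its precursors [2], [3]. For Gairing's rule and fixed $k\ge2$, we know of no earlier upper bound on the loss better than the $O(\log n)$ given by the potential, and no lower bound that grows with $n$.

More broadly, short walks were studied in [7], [8], and logarithmic one-round bounds for equal shares go back to Mirrokni and Vetta [7]. Fanelli, Flammini and Moscardelli [9] used a recursion across rounds to prove that $\Theta(\log\log n)$ rounds give a constant approximation in linear congestion games. Charging inefficiency to gains in potential is standard; see [10]. Matroid action sets are known to ensure polynomial convergence to equilibrium [11], and tree instances appear in lower bounds for load balancing [13].

## II. Model

We use the model of [1], in the marginal form of its Appendix A. There are $n$ agents and a finite resource set $\mathcal R$. Agent $i$ has an action set $\mathcal A_i\subseteq2^{\mathcal R}$, and $|a|_r$ is the number of agents using $r$ in the joint action $a$.

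Each resource has a non-decreasing concave *welfare rule* $w_r$ with $w_r(0)=0<w_r(1)$. It also has a non-negative, non-increasing *utility rule* $u_r$ with $u_r(1)=w_r(1)$. Welfare and utilities are
$$W(a)=\sum_r w_r(|a|_r),\qquad U_i(a)=\sum_{r\in a_i}u_r(|a|_r).$$
We assume that $\mathrm{OPT}=\max_aW(a)$ is positive.

A *walk* starts with no resource in use. In each round, agents $1,\dots,n$ best respond in that order. We write $a^t$ for the joint action after round $t$. The efficiency $\mathrm{Eff}(G;k)$ of a game $G$ is the minimum of $W(a^k)/\mathrm{OPT}$ over all ways of breaking ties.

**Example 1 (Set covering).** Each resource has a value $v_r>0$, with $w_r(j)=v_r\min\{j,1\}$ and $u_r=v_ru$ for a common rule $u$. Over all set covering games, the efficiency of the limit points of the walk satisfies
$$\mathrm{Eff}(u;\infty)^{-1}=1+\sup_{j\ge1}\{ju(j)-u(j+1)\}.\tag{1}$$
See [1, Lemma 1 and the proof of Lemma 5], which build on [5]. Put $\chi_0=1/(e-1)$. The asymptotically optimal rule is
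$$u^\infty(j)=\chi_0\,(j-1)!\sum_{l\ge j}\frac1{l!}.$$
It satisfies $ju^\infty(j)-u^\infty(j+1)=\chi_0$, and therefore $\chi_0/j\le u^\infty(j)\le1/j$.

**Example 2 (Action sets).** In a *singleton game* every action has at most one resource, and in a *pair game* at most two. In a *matroid game* each $\mathcal A_i$ consists of the independent sets, or of the bases, of a matroid on $\mathcal R$. Singleton games are matroid games. So are target assignment games in which each agent may defend up to a given number of the targets in its range.

For a set covering rule $u$, let $\mathrm{Eff}^{\rm sing}_n(u;k)$, $\mathrm{Eff}^{\rm mat}_n(u;k)$ and $\mathrm{Eff}^{\rm pair}_n(u;k)$ be the infima of $\mathrm{Eff}(G;k)$ over set covering games of these types with at most $n$ agents. We omit $n$ when the number of agents is unrestricted.

For $z\ge1$, let $\ln^{(0)}z=z$ and $\ln^{(t+1)}z=\max\{1,\ln(\ln^{(t)}z)\}$. Let $\log^*n$ be the least $t\ge1$ with $\ln^{(t)}n=1$.

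## III. Main Results

Our guarantees require a relaxed form of Vetta's conditions for valid utilities [12].

**Definition 1 (Validity).** The utility rules are $(\kappa,\chi)$-*valid* if, for all $r$ and $j\ge1$,
$$w_r(j)-w_r(j-1)\le\kappa u_r(j),\qquad (j-1)u_r(j)\le\chi w_r(j).$$

The common interest rule $u_r(j)=w_r(j)-w_r(j-1)$ and the equal-shares rule $u_r(j)=w_r(j)/j$ are $(1,1)$-valid. By (1), every set covering rule with $\mathrm{Eff}(u;\infty)\ge1/(1+\chi)$ is $(1,\chi)$-valid. In particular, $u^\infty$ is $(1,\chi_0)$-valid.

Implicit constants below depend only on $\kappa$ and $\chi$, and also on $k$ when we write $O_k$.

**Theorem 1.** *Let $k\ge1$.*

*(i) Every matroid game with at most $n$ agents and $(\kappa,\chi)$-valid utility rules satisfies*
$$\mathrm{Eff}(G;k)^{-1}\le\kappa\chi\ln^{(k)}n+2^{O(k)}.$$

*(ii) Let $u$ be a set covering rule with $\alpha/j\le u(j)\le4\alpha/j$ for $1\le j\le n$. There is a singleton set covering game with at most $n$ agents in which every joint action $a$ reached during the first $k$ rounds, under any tie-breaking, satisfies*
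$$\mathrm{OPT}\ge\alpha\,(\ln^{(k)}n-8)\,W(a).$$

*Consequently, for every fixed $k$,*
$$\mathrm{Eff}^{\rm sing}_n(u^\infty;k)^{-1}=\frac{\ln^{(k)}n}{e-1}+O_k(1),$$
*and the same holds for $\mathrm{Eff}^{\rm mat}_n$. For equal shares, both reciprocals are $\ln^{(k)}n+O_k(1)$.*

Letting $n\to\infty$ gives $\mathrm{Eff}^{\rm sing}(u^\infty;k)=0$. Thus the zero guarantee in [1, Theorem 2] persists for every finite number of rounds. However, the number of agents needed to cause a given large loss gains one exponential with each round.

**Remark.** Part (i) also covers the asymptotically optimal design of [6] for arbitrary concave rules. That design takes non-negative combinations of non-increasing rules $u_b$ for the welfare rules $\min\{j,b\}$. These satisfy $u_b(1)=1$ and
$$ju_b(j)-bu_b(j+1)=\rho_b\min\{j,b\}-b,\qquad \rho_b=\Big(1-\frac{b^be^{-b}}{b!}\Big)^{-1}\le\frac e{e-1}.$$
The recursion gives $ju_b(j)\le\rho_b\min\{j,b\}$ and $u_b(b)=\rho_b\Pr[\mathrm{Poisson}(b)\ge b]\ge1/2$. Hence the design is $(2,\frac e{e-1})$-valid.

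The additive term in Theorem 1 grows with $k$. The next theorem treats longer walks.

**Theorem 2.** *Consider a matroid game with at most $n$ agents and $(\kappa,\chi)$-valid utility rules, and let $k\ge\log^*n$. Every walk satisfies*
$$\frac1k\sum_{t=1}^kW(a^t)\ge\gamma\Big(1-\frac{\log^*n}{k}\Big)\mathrm{OPT},$$
*where $\gamma>0$ depends only on $\kappa$ and $\chi$. Moreover, $\mathrm{Eff}(G;k)\ge2^{-O(\log^*n)}$.*

If instead $\log^*n-k\to\infty$, then $\ln^{(k)}n\to\infty$. By Theorem 1(ii), all of the first $k$ rounds under $u^\infty$ can then have vanishing efficiency. The threshold for a constant average guarantee is therefore $(1+o(1))\log^*n$ rounds.

We next return to the trade-off of [1, Theorem 3], where the number of agents is unrestricted. The best $k$-round guarantee in singleton games that can be bought with $\varepsilon$ of asymptotic efficiency is
$$T_k(\varepsilon)=\sup\{\mathrm{Eff}^{\rm sing}(u;k):\ \mathrm{Eff}(u;\infty)\ge1-1/e-\varepsilon\}.$$

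**Theorem 3.** *For every fixed $k\ge2$, as $\varepsilon\downarrow0$,*
$$T_k(\varepsilon)^{-1}=\frac{\ln^{(k+1)}(1/\varepsilon)}{e-1}+O_k(1).$$
*The Pareto-optimal one-round rules of [1, Lemma 5] attain this estimate.*

Finally, the matroid assumption cannot be replaced by a bound on the size of actions.

**Theorem 4.** *Uniformly over $1\le k\le n^{1/3}$, we have $\mathrm{Eff}^{\rm pair}_n(u^\infty;k)=\Theta(1/\log n)$.*

Unlike Theorem 1(ii), this construction uses the adversarial tie-breaking allowed in the definition of efficiency.

## IV. Illustrative Example

Consider the one-round example of [1], adapted to equal shares and an odd number $n$ of agents. Agent $j$ chooses between a common resource of value $1$ and a private resource of value $1/(j+1)$. The optimum is the harmonic number $H_n$.

In round one, agent $j$ joins the common resource for a payoff of $1/j$, and the welfare is $1$. In round two, every agent $j<n/2$ finds that resource worth only $1/(n+1-j)$ and leaves. The welfare becomes $H_{(n+1)/2}$. For $n=1001$, the efficiency rises from about $0.13$ to about $0.91$.

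This reversal drives our guarantees. The agents who receive the most from a resource in one round are the first to reconsider it in the next, while it is still crowded.

The tree of Theorem 1(ii) delays the recovery. It keeps offering those agents a crowded resource of higher value, which they prefer to their private resources. The game of Theorem 4 cancels the reversal: each agent arrives early at one resource and late at another.

## V. Conclusion

In singleton and matroid covering games, the transient collapse found in [1] survives every fixed number of rounds, and each round takes a logarithm of its size. Constant average efficiency returns after about $\log^*n$ rounds. With arbitrary pairs, polynomially many rounds may change the loss by only a constant factor.

We have not optimized $\gamma$. We also leave open whether the last state of a long walk in a matroid game always has constant efficiency; our bound is $2^{-O(\log^*n)}$.

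## References

[1] R. Konda, R. Chandan, D. Grimsman, J. R. Marden, "Best response sequences and tradeoffs in submodular resource allocation games," arXiv:2406.17791, 2024.

[2] R. Konda, R. Chandan, D. Grimsman, J. R. Marden, "Balancing asymptotic and transient efficiency guarantees in set covering games," *ACC*, 2022.

[3] R. Konda, R. Chandan, D. Grimsman, J. R. Marden, "Optimal utility design of greedy algorithms in resource allocation games," arXiv:2204.10364.

[4] M. Gairing, "Covering games: Approximation through non-cooperation," *WINE*, 2009.

[5] D. Paccagnan, R. Chandan, J. R. Marden, "Utility design for distributed resource allocation, Part I," arXiv:1807.01333.

[6] R. Chandan, D. Paccagnan, J. R. Marden, "Tractable mechanisms for computing near-optimal utility functions," arXiv:2102.04542.

[7] V. Mirrokni, A. Vetta, "Convergence issues in competitive games," *APPROX*, 2004.

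[8] G. Christodoulou, V. Mirrokni, A. Sidiropoulos, "Convergence and approximation in potential games," *STACS*, 2006.

[9] A. Fanelli, M. Flammini, L. Moscardelli, "The speed of convergence in congestion games under best-response dynamics," *ICALP*, 2008.

[10] B. Awerbuch, Y. Azar, A. Epstein, V. Mirrokni, A. Skopalik, "Fast convergence to nearly optimal solutions in potential games," *EC*, 2008.

[11] H. Ackermann, H. Röglin, B. Vöcking, "On the impact of combinatorial structure on congestion games," *J. ACM*, 2008.

[12] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," *FOCS*, 2002.

[13] I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, L. Moscardelli, "Tight bounds for selfish and greedy load balancing," *ICALP*, 2006.

[14] J. Edmonds, "Matroids and the greedy algorithm," *Mathematical Programming*, 1971.

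## Appendix

The proofs are arranged as follows.

- (A) turns the reversal of Section IV into an inequality between consecutive rounds.
- (B) derives the recursion that produces one logarithm per round.
- (C) bounds how far welfare can fall during a walk.
- (D)–(G) prove Theorems 1–4.

*Notation.* Fix a walk in a game with $(\kappa,\chi)$-valid rules. Note that $\kappa\ge1$, and put $c=\pi(1+\chi)$. Define
$$\tilde w_r(j)=\sum_{l=1}^ju_r(l),\qquad m_r^t=|a^t|_r,\qquad h_r^t=\sum_{s=1}^tm_r^s,$$
$$W_t=W(a^t),\qquad S_t=\sum_{s=1}^tW_s,\qquad \Phi_t=\sum_r\tilde w_r(m_r^t).$$
All quantities indexed by $t$ here vanish at $t=0$.

Since $u_r(j)\le u_r(1)\le w_r(j)$, validity gives
$$ju_r(j)\le(1+\chi)w_r(j).\tag{2}$$
Let $\Lambda\ge1$ satisfy $\tilde w_r(j)\le\Lambda w_r(j)$ for all $r$ and $j\le n$. Validity allows $\Lambda=1+\chi(1+\ln n)\le(1+2\chi)\ln^{(1)}n$. As $\ln^{(1)}$ is non-decreasing and 1-Lipschitz, this choice satisfies
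$$\ln^{(t-1)}\Lambda\le\ln^{(t)}n+\ln(1+2\chi)\qquad(t\ge2).\tag{3}$$

Let $x_{ir}^t=u_r(1+l)$, where $l$ is the number of other agents on $r$ at agent $i$'s turn in round $t$. Then $l\le m_r^{t-1}+m_r^t\le h_r^t$. For a vector $x\ge0$, write $x(b)=\sum_{r\in b}x_r$ and $f_i(x)=\max_{b\in\mathcal A_i}x(b)$. A move changes the potential $\Phi$ by the mover's gain, so
$$g_{t+1}:=\Phi_{t+1}-\Phi_t=\sum_i\big[f_i(x_i^{t+1})-x_i^{t+1}(a_i^t)\big]\ge0.$$

The central quantity is
$$A_t=\max_a\sum_r|a|_r\,p_r^t,\qquad\text{where } p_r^t=u_r(h_r^t+1).$$
We have $p_r^t\le x_{ir}^s$ for all $i$ and $1\le s\le t$. In particular, $A_1\le\Phi_1\le\Lambda W_1$.

For any non-negative integers $y_r$, monotonicity and validity give
$$W(a)\le\sum_rw_r(y_r+|a|_r)\le\sum_rw_r(y_r)+\kappa\sum_r|a|_r\,u_r(y_r+1).\tag{4}$$
Taking $y=h^t$ and using the subadditivity of $w_r$, we obtain
$$\mathrm{OPT}\le S_t+\kappa A_t.\tag{5}$$
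These facts hold for arbitrary action sets. In Appendices A–C the game is a matroid game.

### A. Two Consecutive Rounds

**Lemma 1.** *For every $t\ge1$, $\delta\in(0,1]$ and joint action $a$,*
$$\sum_i\sum_{r\in a_i}\min\{\delta^2x_{ir}^t,\,x_{ir}^{t+1}\}\le g_{t+1}+c\delta W_t.$$

*Proof.* The matroid greedy algorithm [14] gives $f_i(x)=\int_0^\infty\mathrm{rank}_i\{r:x_r>\lambda\}\,d\lambda$. Submodularity of the rank then gives the standard inequality
$$f_i(x\wedge x')+f_i(x\vee x')\le f_i(x)+f_i(x'),$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Take $x=\delta^2x_i^t$, $x'=x_i^{t+1}$ and $b=a_i^t$. Since $b$ was a best response, $f_i(x)=x(b)$. Also $f_i(x\vee x')\ge x(b)+x'(b)-(x\wedge x')(b)$. Hence
$$(x\wedge x')(a_i)\le f_i(x\wedge x')\le\big[f_i(x')-x'(b)\big]+(x\wedge x')(b).$$
The bracketed terms sum over $i$ to $g_{t+1}$. We sum the last terms resource by resource.

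Let $m=m_r^t$, and let $i$ be the $j$-th user of $r$ in $a^t$, in the order of play. At its turn in round $t$, the $j-1$ earlier users are on $r$. At its turn in round $t+1$, the $m-j$ later users are still there. Thus
$$x_{ir}^t\le u_r(j),\qquad x_{ir}^{t+1}\le u_r(m+1-j).$$
Bound the minimum by the geometric mean and apply (2). Resource $r$ then contributes at most
$$\delta(1+\chi)w_r(m)\sum_{j=1}^m\frac1{\sqrt{j(m+1-j)}}.$$
By convexity, the sum is at most $\int_0^{m+1}(z(m+1-z))^{-1/2}dz=\pi$. Summing over $r$ gives $c\delta W_t$. ∎

Apply the lemma to $a=a^{t+1}$. The $j$-th user of $r$ in $a^{t+1}$ meets at most $m_r^t+j-1$ other agents there, so it has $x_{ir}^{t+1}\ge u_r(h_r^t+j)$. Therefore
$$\sum_r\ \sum_{h_r^t<l\le h_r^{t+1}}\min\{\delta^2p_r^t,\,u_r(l)\}\le g_{t+1}+c\delta W_t.\tag{6}$$

### B. Growth of the Potential

Define $\varphi(v,P)=v\,\big(3+\chi\ln(1+P/v)\big)$, with $\varphi(0,P)=0$. This function is non-decreasing in both arguments. It is also concave and positively homogeneous, and hence superadditive.

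**Lemma 2.** *For every $t\ge1$ and joint action $a$,*
$$\sum_r\big[\tilde w_r(h_r^t+|a|_r)-\tilde w_r(h_r^t)\big]\le\varphi(W(a),A_t).$$

*Proof.* Fix $r$ with $m=|a|_r\ge1$. Put $v=w_r(m)$, $p=p_r^t$ and $\theta=m/(1+mp/v)$. Split the terms $u_r(h_r^t+j)$, $1\le j\le m$, into three groups.

- Those with $j\le\theta$ total at most $\theta p\le v$.
- Those with $\theta<j\le\theta+2$ total at most $2v$.
- Each remaining term is at most $u_r(j)\le\chi v/(j-1)$. These total at most $\chi v\int_\theta^m dz/z=\chi v\ln(1+mp/v)$.

So $r$ contributes at most $\varphi(v,mp)$. Now use superadditivity and $\sum_r|a|_rp_r^t\le A_t$. ∎

Let $R_t=\sum_r\tilde w_r(h_r^t)-\Phi_t$.

**Lemma 3.** *There is a constant $B$, depending only on $\chi$, such that for $1\le t\le t'$,*
$$R_t\le cS_{t-1},\tag{7}$$
$$\Phi_{t'}-\Phi_t\le\varphi(W_{t'},A_t)+cS_{t-1},\tag{8}$$
$$A_{t+1}\le\varphi(W_{t+1},A_t)+cS_t,\tag{9}$$
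$$A_t\le BS_t\ln^{(t-1)}\Lambda.\tag{10}$$

*Proof.* With $\delta=1$, every minimum in (6) equals $u_r(l)$. Thus (6) reads $R_{t+1}-R_t\le cW_t$. Since $R_1=0$, this proves (7).

By Lemma 2,
$$\Phi_{t'}\le\sum_r\tilde w_r(h_r^t+m_r^{t'})\le\Phi_t+R_t+\varphi(W_{t'},A_t),$$
which gives (8).

Since $p^{t+1}\le x_i^t\wedge x_i^{t+1}$, Lemma 1 gives $A_{t+1}\le g_{t+1}+cW_t$. Combining this with (8) for $t'=t+1$ gives (9).

Choose $B\ge1$ with $B\ge3+c+\chi+\chi\ln(2B)$. Inequality (10) holds for $t=1$. If it holds for $t$, put $y=\ln^{(t-1)}\Lambda\ge1$. Then (9) gives
$$A_{t+1}\le S_{t+1}\big(3+c+\chi\ln(1+By)\big)\le BS_{t+1}\max\{1,\ln y\}.\qquad∎$$

### C. Earlier and Later Welfare

Welfare need not increase along a walk, so we must compare $S_k$ with $W_k$. Fix $k$, write $[z]_+=\max\{z,0\}$, and define
$$E_t=\sum_r\big[\tilde w_r(m_r^k)-\tilde w_r(h_r^t)\big]_+,\qquad C_t=4t(1+\kappa c)^{3t}.$$

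**Lemma 4.** *For $1\le\tau\le k$, we have $S_\tau\le C_\tau(W_k+\kappa E_\tau)$. Since $E_k=0$, it follows that $S_k\le C_kW_k$.*

*Proof.* Put $\delta=\frac12(1+\kappa c)^{-\tau}$. For $1\le s<\tau$, the difference $E_s-E_{s+1}$ is the sum of $u_r(l)$ over all $(r,l)$ with $h_r^s<l\le\min\{h_r^{s+1},m_r^k\}$.

By (6), the terms with $u_r(l)\le\delta^2p_r^s$ total at most $g_{s+1}+c\delta W_s$. If a resource $r$ has other terms, let $l^*\le m_r^k$ be their largest index. By (2), those terms total at most
$$l^*p_r^s\le\delta^{-2}\,l^*u_r(l^*)\le\delta^{-2}(1+\chi)w_r(m_r^k).$$
Sum over $r$ and over $s=t,\dots,\tau-1$, and use $\Phi_\tau\le\Phi_k$. For $1\le t\le\tau$ we get
$$E_t-(\Phi_k-\Phi_t)\le E_\tau+c\delta S_\tau+\tau(1+\chi)\delta^{-2}W_k.\tag{11}$$

On the other hand, validity gives
$$\begin{aligned}
\frac{W_t-W_k}{\kappa}&\le\sum_r\big[\tilde w_r(m_r^t)-\tilde w_r(m_r^k)\big]_+\\
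&=\sum_r\big[\tilde w_r(m_r^k)-\tilde w_r(m_r^t)\big]_+-(\Phi_k-\Phi_t)\\
&\le E_t+R_t-(\Phi_k-\Phi_t).
\end{aligned}$$
With (7) and (11), this yields $W_t\le\kappa cS_{t-1}+Z$, where
$$Z=W_k+\kappa E_\tau+\kappa c\delta S_\tau+\kappa\tau(1+\chi)\delta^{-2}W_k.$$
Hence $S_t\le(1+\kappa c)S_{t-1}+Z$, and so $S_\tau\le Z(1+\kappa c)^\tau/(\kappa c)$.

By the choice of $\delta$, the term of $Z$ containing $S_\tau$ contributes exactly $S_\tau/2$ to this bound. Rearranging, and using $c=\pi(1+\chi)$ and $\kappa\ge1$, proves the lemma. ∎

### D. Proof of Theorem 1

*Part (i).* For $k=1$, (5) gives $\mathrm{OPT}/W_1\le1+\kappa\Lambda=\kappa\chi\ln n+O(1)$.

For $k\ge2$, put $y=\ln^{(k-2)}\Lambda$. By (10) and Lemma 4, $A_{k-1}\le BC_kW_ky$. By (9),
$$A_k/W_k\le3+\chi\ln(2BC_k)+\chi\ln y+cC_k.$$
Now (5) gives
$$\mathrm{OPT}/W_k\le\kappa\chi\ln^{(k-1)}\Lambda+2^{O(k)},\tag{12}$$
and (3) completes the proof.

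*Part (ii).* We may assume $\ln^{(k)}n>8$. For $k=1$, use the game of Section IV with private values $\alpha/(j+1)<u(j)$. Every agent joins the common resource, and $\mathrm{OPT}\ge\alpha(\ln n-1)$. Now let $k\ge2$.

*Parameters.* Put $\rho=\lfloor\frac17\ln^{(k-1)}n\rfloor$, $b_{k-1}=\rho$ and $D_k=0$. Working backward, define
$$D_s=D_{s+1}+b_s\quad(1\le s<k),\qquad b_{s-1}=2^{D_s+3}b_s\quad(2\le s<k).$$
Put $Q_0=0$, $Q_1=2^{D_1}$, and $Q_s=2^{D_s+3}Q_{s-1}$ for $2\le s<k$. Write $Q=Q_{k-1}$. Then
$$Q_sb_s=Q\rho,\qquad 16Q_{s-1}\le2Q_s2^{-D_s}\qquad(1\le s<k).\tag{13}$$

*The game.* Take a complete binary tree of height $D_1$. A node at height $\ell$ is a resource of value $2^\ell$, so each level has total value $2^{D_1}$. For $1\le i\le b_1$, each node at height $D_2+i$ *owns* $iQ_1\le Q\rho$ agents. Lower nodes own none.

For each $1\le s<k$, give every agent an *$s$-option*: a descendant of its owner at some distance $d\in(D_{s+1},D_s]$. Assign these so that a descendant at distance $d$ is given to at most $Q_s2^{-d}$ agents of that owner.

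Such an assignment exists. The numbers $Q_s2^{-d}$ are integers, and each available distance supplies $Q_s$ places. For $s=1$, a node at height $D_2+i$ has $i$ available distances. For $s\ge2$ it has all $b_s$ of them, which supply $Q\rho$ places.

The $j$-th agent of a node at height $\ell$ may choose its owner, one of its $k-1$ options, or a private resource of value
$$\frac{\alpha2^\ell}{18Q+j}.$$
Agents move in order of decreasing owner height. Agents with the same owner move in order of $j$.

A node has at most one ancestor at each distance, and $Q_s$ increases with $s$. So for $d\in(D_{s+1},D_s]$, the number of agents that have a given node as an option at distance at least $d$ is at most
$$\sum_{d'\ge d}Q_s2^{-d'}=2Q_s2^{-d}.\tag{14}$$

*Rounds $s<k$.* We show by induction that no private resource is chosen in round $s$, and that all loads are at most $16Q_s$ at its end. The load bound holds for $s=0$.

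Consider an agent whose owner has height $\ell$ and whose $s$-option is at distance $d$. Every agent that has already moved in round $s$ has an owner of height at least $\ell$. By (14), those on the option, together with our agent, number at most $2Q_s2^{-d}$. By induction and (13), at most $2Q_s2^{-d}$ agents on it have yet to move. The option therefore pays at least
$$2^{\ell-d}\frac{\alpha}{4Q_s2^{-d}}=\frac{\alpha2^\ell}{4Q_s},$$
which strictly exceeds the private value.

So the agent chooses a node, and this node has value at most $2^\ell$. If its load becomes $J$, then $4\alpha2^\ell/J\ge\alpha2^\ell/(4Q_s)$, and so $J\le16Q_s$. After the last agent to choose a node in the round, its load cannot rise. This completes the induction.

*Round $k$.* Consider the $j$-th agent of a node at height $\ell$. On that node it finds at most $16Q$ agents that have yet to move. Among those that have moved, it finds at most $Q$ agents of ancestors, by (14) with $d=1$, and at most $j-1$ agents of the node itself. Its owner thus pays at least $\alpha2^\ell/(17Q+j)$, which again strictly exceeds the private value.

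*Welfare.* No private resource is used in the first $k$ rounds, so the welfare never exceeds $(D_1+1)2^{D_1}$ during them. By (13), $Q_1/Q=\rho/b_1$. Placing every agent on its private resource gives
$$\mathrm{OPT}\ge\alpha2^{D_1}\sum_{i=1}^{b_1}\sum_{j=1}^{iQ_1}\frac1{18Q+j}\ge\alpha2^{D_1}\sum_{i=1}^{b_1}\ln\frac{i\rho}{19b_1}\ge\alpha2^{D_1}b_1(\ln\rho-4).$$
The last step uses $\sum_{i\le b}\ln(i/b)\ge-b$.

We have $b_1\ge(D_2+1)\rho$, with equality when $k=2$. Hence $D_1+1\le b_1(1+1/\rho)$, and the ratio of optimal to achieved welfare is at least
$$\alpha\frac{\ln\rho-4}{1+1/\rho}\ge\alpha(\ln\rho-5)\ge\alpha(\ln^{(k)}n-8).$$
Here we used $\rho\ge\frac1{14}\ln^{(k-1)}n$.

*Number of agents.* The $b_s$ decrease by a factor of at least two, so $D_s\le2b_s$. Thus $b_{s-1}\le2^{6b_s}$, which implies $7b_{s-1}\le e^{7b_s}$. The number of agents is at most
$$2^{D_1+1}Q_1b_1\le2^{6b_1}\le e^{7b_1}.$$
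This is at most the $(k-1)$-fold exponential of $7\rho$, which is at most $n$.

The final claims of the theorem follow with $\kappa=1$, taking $\alpha=\chi=\chi_0$ for $u^\infty$ and $\alpha=\chi=1$ for equal shares. ∎

### E. Proof of Theorem 2

Let $\tau=\log^*n$. By (10), (3) and the choice of $\Lambda$, we have $A_\tau=O(S_\tau)$.

For $t\ge1$, take $y=m^{t-1}+m^t+m^{t+1}$ in (4). Since $u_r(y_r+1)\le\min\{x_{ir}^t,x_{ir}^{t+1}\}$, Lemma 1 gives
$$\mathrm{OPT}\le W_{t-1}+W_t+W_{t+1}+\kappa(g_{t+1}+cW_t).$$
Summing over $t=\tau,\dots,k-1$ and applying (8),
$$(k-\tau)\,\mathrm{OPT}\le(3+2\kappa c)S_k+\kappa\varphi(S_k,A_\tau)=O(S_k).$$
This is the bound on the average welfare.

For the last state, note that $W_k>0$ because $\Phi_k\ge\Phi_1>0$. Put $\sigma=S_\tau/W_k$. Lemma 2 gives $E_\tau\le\varphi(W_k,A_\tau)$, so Lemma 4 gives
$$\sigma\le C_\tau\cdot O(1+\ln(1+\sigma))\le C_\tau\cdot O(1+\sqrt\sigma).$$
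Hence $\sigma=O(C_\tau^2)$. By (5), $\mathrm{OPT}=O(S_\tau)\le2^{O(\tau)}W_k$. ∎

### F. Proof of Theorem 3

Define $X$ by $1/(1+X)=1-1/e-\varepsilon$. Then $\eta=X-\chi_0=\Theta(\varepsilon)$, and $X<1$ for small $\varepsilon$. By (1), a rule is feasible in the definition of $T_k$ exactly when $ju(j)-u(j+1)\le X$ for all $j$.

The rule of [1, Lemma 5] is given by $u^X(1)=1$ and $u^X(j+1)=[ju^X(j)-X]_+$. Solving the recursion gives
$$u^X(j+1)=\Big[u^\infty(j+1)-\eta\,j!\sum_{l=1}^j\frac1{l!}\Big]_+.$$
This rule is non-increasing and feasible. By induction, every feasible $u$ satisfies $u\ge u^X$.

Let $N$ be the largest index with $u^X(N+1)>0$. The bounds $\chi_0/j\le u^\infty(j)\le1$ give $N!<1/\eta$ and $(N+2)!\ge\chi_0/(2\eta)$. Hence $\ln N=(1+o(1))\ln\ln(1/\varepsilon)$, and for $k\ge2$,
$$\ln^{(k)}N=\ln^{(k+1)}(1/\varepsilon)+o(1).$$

For a feasible $u$ and $j\le N$, we have
$$\chi_0\le X\le ju^X(j)\le ju(j)\le X+1\le4\chi_0.$$
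Theorem 1(ii) with $n=N$ gives $\mathrm{Eff}^{\rm sing}(u;k)^{-1}\ge\chi_0(\ln^{(k)}N-8)$.

Conversely, $u^X$ is $(1,X)$-valid and vanishes beyond $N+1$. We may therefore take $\Lambda=1+X(1+\ln N)$ for any number of agents. Then (12) gives
$$\mathrm{Eff}^{\rm sing}(u^X;k)^{-1}\le X\ln^{(k)}N+O_k(1),$$
uniformly in $X\le1$. Since $\eta\ln^{(k)}N\to0$, the two bounds agree up to $O_k(1)$. ∎

### G. Proof of Theorem 4

Write $u=u^\infty$. For arbitrary action sets, (5) gives
$$\mathrm{OPT}\le W_1+A_1\le2\Phi_1\le2\Phi_k\le2\Lambda W_k=O(\log n)\,W_k.$$
For the matching example we arrange the agents along a line, as in [1, Lemma 1], but replace all users of each resource in every round.

*The game.* Let $q\ge1$, $m=2q$ and $N=13k^2m^2$. For $b\in\mathbb Z$, a unit-value resource $r_b$ has *slots* $(b,t,j)$ with $1\le t\le k$ and $1\le j\le m$. This slot has *position* $j$ and *time* $b+tm+j$. Keep the $N+km-1$ resources that have a slot with time in $[1,N]$.

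For $1\le T\le N$ and $1\le j\le q$, a *main agent* $(T,j)$ owns all slots with time $T$ and position $j$ or $m+1-j$. Its $t$-th action consists of the two resources on which it owns a slot of the form $(b,t,\cdot)$. It may also choose a private resource of value $u(j)$.

Main agents own $Nkm$ slots. Each of the remaining $(km-1)km$ slots is given to its own *boundary agent*. The boundary agent of $(b,t,j)$ has actions $\{z_0\}$, $\{z_1,r_b\}$ and $\{z_2\}$, where $z_0,z_1,z_2$ are new resources of values $2,2,3$. It has two *helpers*. Helper $l\in\{1,2\}$ chooses between $z_l$ and a private resource of equal value.

The helpers move first. All other agents follow in order of time.

*The walk.* We claim there is a walk in which, in each round $t$, resource $r_b$ is chosen exactly by the owners of the slots $(b,t,\cdot)$. The slot owners of one resource move in lexicographic order of $(t,j)$. So if the schedule has been followed so far, the owner of $(b,s,j)$ values $r_b$ in round $t$ at
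$$\begin{cases}u(j)&\text{if }s=t,\\ u(m+1-j)&\text{if }s=t-1,\\ u(m+1)&\text{otherwise.}\end{cases}$$
A main agent therefore values its $t$-th action at $u(j)+u(m+1-j)$. Its previous action has the same value, and its other actions are worth $2u(m+1)$ or $u(j)$. The scheduled action is a best response.

For the boundary agent of $(b,t,j)$, let helper 1 use $z_1$ in the rounds before $t$, and let helper 2 use $z_2$ in the rounds up to $t$. Afterwards they use their private resources. Since $u(2)\le1/2$, the boundary agent has the following payoffs.

| Round | $\{z_0\}$ | $\{z_1,r_b\}$ | $\{z_2\}$ |
|---|---|---|---|
| before $t$ | $2$ | $\le2$ | $\le3/2$ |
| $t$ | $2$ | $\ge2$ | $\le3/2$ |
| after $t$ | $2$ | $\le3$ | $3$ |

It can thus play its three actions in this order, using $r_b$ only in round $t$. Each helper receives the full value of the resource it selects, so it also best responds. This proves the claim.

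*Welfare.* The walk never uses the private resources of the main agents. Each boundary agent and its helpers add resources of total value $12$. Hence
$$W_k\le N+km+12k^2m^2\le2N,\qquad \mathrm{OPT}\ge N\sum_{j=1}^qu(j)\ge N\chi_0\ln(q+1).$$
There are at most $Nq+3k^2m^2\le64k^2q^3$ agents. Taking $q=\lfloor(n/(64k^2))^{1/3}\rfloor$ gives
$$\mathrm{Eff}^{\rm pair}_n(u^\infty;k)^{-1}\ge\frac{\chi_0}{6}\ln\frac n{64k^2},$$
a bound that is trivial when $q=0$. For $k\le n^{1/3}$, the right side is $\Omega(\log n)$. ∎
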